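# A Direct Proof of the Suboptimality Gap for Nonsmooth $H_\infty$ Output-Feedback Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit policy search for continuous-time $H_\infty$ control with full-order dynamic output feedback. Soleymani and Jaillet showed that, on the exact identity-gauge slice of the extended convex lift, the cost gap between two controllers is at most an explicit multiple of the Clarke stationarity residual. Their proof relies on the lifting diffeomorphism, the bounded-real lemma, and subdifferential regularity of the cost. We prove the same bound, with the same constant, without these three results. The proof writes a scalar closed-loop gain as a quadratic form in the lifted constraint matrix and differentiates this identity once. It also identifies the term that the bound discards.

## I. Introduction

Policy search tunes the matrices of a controller by local optimization of the closed-loop cost. The $H_\infty$ cost is neither convex nor smooth, so a small subgradient is not obviously evidence of a good controller. Guarantees of this kind have come from the convex reformulations of classical robust control.

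For state feedback, Guo and Hu [1] proved that Clarke-stationary gains are globally optimal, adapting lifting arguments developed for smooth costs [2], [3]. Later work obtained a weak Polyak–Łojasiewicz inequality [4] and complexity bounds for the value gap [5] in that setting. For dynamic output feedback, Tang and Zheng [6] proved global optimality of nondegenerate stationary controllers, and their argument became part of the extended convex lifting framework [7], [8]. Soleymani and Jaillet [9] made it quantitative. Their main result [9, Theorem 10] bounds the cost gap between two points of an exact slice of the lift in terms of the stationarity residual at one of them.

The proof in [9], like those in [1] and [6], constructs a descent curve. It decodes a segment of the lift into controllers and Lyapunov certificates, bounds the cost along the resulting curve, and compares the curve with its tangent line. Three imported results support these steps:

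- the diffeomorphism between certificates and lifted variables [6, Proposition 2];
- the nonstrict bounded-real lemma;
- subdifferential regularity of the cost [6, Proposition 1], which is obtained by differentiating the closed-loop map into the infinite-dimensional space $\mathcal{RH}_\infty$ and applying a nonsmooth chain rule.

Our observation is that the cost need not be estimated along any curve. At an exact lifted point, a worst-case sinusoid gives a null vector of the constraint matrix, and the bound follows from the product rule. The argument has three steps, each proved in full.

1. Every Clarke subgradient is an average of gradients of smooth scalar gains (Lemma 2).
2. Each scalar gain, minus the level $\gamma$, is a quadratic form in the constraint matrix (Lemma 3).
3. Differentiating this identity gives the bound (Theorem 4).

No closed-loop Lyapunov matrix, function space, or directional derivative of the cost appears. The algorithmic results of [9] are not revisited here.

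*Relation to classical $H_\infty$ analysis:* The two lemmas rest on known ideas. Lemma 2 is the easy inclusion in the Danskin–Clarke formula for a maximum of smooth functions [10]. The full $H_\infty$ subdifferential is described in [11] and [7, Lemma 5.2]. Lemma 3 applies the change of variables of [12], [13] to a single vector and combines it with the calculation behind the easy direction of the Kalman–Yakubovich–Popov lemma [14], kept as an equality. The link between worst-case sinusoids and semidefinite multipliers is also known for a fixed system [15], [16]. Our contribution is to differentiate the equality in the lifted variables, which replaces the descent-curve argument.

## II. Problem Definition

### A. Plant, controllers, and cost

The plant and the controller are

$$
\begin{aligned}
\dot x&=Ax+B_1w+B_2u, &\qquad \dot\xi&=A_K\xi+B_Ky,\\
e&=C_1x+D_{11}w+D_{12}u, & u&=C_K\xi+D_Ky,\\
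y&=C_2x+D_{21}w,
\end{aligned}
\tag{1}
$$

where $x,\xi\in\mathbb R^{n_x}$, $w$ is the disturbance, and $e$ is the performance output. The controllability and observability assumptions of [9] are not needed. We write

$$
K=\begin{bmatrix}D_K&C_K\\B_K&A_K\end{bmatrix}
$$

and use the Frobenius inner product on such matrices. A tuple of vectors denotes the stacked column, and $(\cdot)^{\mathsf H}$ is the conjugate transpose.

Eliminating $u$ and $y$ from (1) gives a system with state $(x,\xi)$, whose matrices $A_{\rm cl},B_{\rm cl},C_{\rm cl},D_{\rm cl}$ are affine in $K$. In particular, $D_{\rm cl}=D_{11}+D_{12}D_KD_{21}$. On the open set $\mathcal C=\{K:A_{\rm cl}(K)\text{ is Hurwitz}\}$, put

$$
T(s;K)=C_{\rm cl}(sI-A_{\rm cl})^{-1}B_{\rm cl}+D_{\rm cl},
\qquad
J(K)=\sup_{\omega\in\mathbb R}\sigma_{\max}\bigl(T(j\omega;K)\bigr).
$$

As in [9], the Clarke subdifferential $\partial J(K)$ is the convex hull of all limits of $\nabla J(K_k)$, where $K_k\to K$ through points of differentiability. This set is nonempty for a locally Lipschitz function, and Lemma 2 shows that $J$ is one.

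### B. The convex lift and its exact slice

A lifted point is a tuple $z=(X,Y,M,H,F,L,\gamma)$. Here $X,Y$ are real symmetric $n_x\times n_x$ matrices, $M,H,F,L$ are real matrices of the sizes of $A_K,B_K,C_K,D_K$, and $\gamma=\gamma(z)$ is a real number. Define the following affine functions of $z$:

$$
\mathbf E=\begin{bmatrix}X&I\\I&Y\end{bmatrix},\quad
\mathbf A=\begin{bmatrix}AX+B_2F&A+B_2LC_2\\M&YA+HC_2\end{bmatrix},\quad
\mathbf B=\begin{bmatrix}B_1+B_2LD_{21}\\YB_1+HD_{21}\end{bmatrix},
$$

$$
\mathbf C=\begin{bmatrix}C_1X+D_{12}F&C_1+D_{12}LC_2\end{bmatrix},\qquad
\mathbf D=D_{11}+D_{12}LD_{21}.
$$

In this notation, the constraint matrix and the feasible set of [6], [9] are

$$
\mathcal M(z)=\begin{bmatrix}
\mathbf A+\mathbf A^{\mathsf T}&\mathbf B&\mathbf C^{\mathsf T}\\
\mathbf B^{\mathsf T}&-\gamma I&\mathbf D^{\mathsf T}\\
\mathbf C&\mathbf D&-\gamma I
\end{bmatrix},
\qquad
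\mathcal F=\{z:\mathbf E\succ0,\ \mathcal M(z)\preceq0\}.
$$

Whenever $I-YX$ is invertible, the identity-gauge controller $K_I(z)$ is defined by

$$
\begin{bmatrix}I&0\\YB_2&I\end{bmatrix}
K_I(z)
\begin{bmatrix}I&C_2X\\0&I-YX\end{bmatrix}
=
\begin{bmatrix}L&F\\H&M-YAX\end{bmatrix}.
\tag{2}
$$

This is the map $K_I$ of [9], namely the controller formula of [6, Section IV-A] with gauge $\Xi=I$. We use only the formula itself. It applies on all of $\mathcal F$, since $(I-YX)a=0$ puts $(a,-Xa)$ in the kernel of $\mathbf E$. The map $K_I$ is rational, so it is smooth on the open set

$$
\mathcal U=\{z: I-YX\text{ is invertible and }K_I(z)\in\mathcal C\}.
$$

**Definition 1** (Exact slice [9]). Set

$$
\mathcal F_{\rm st}=\mathcal F\cap\mathcal U,\qquad
\mathcal E_I=\{z\in\mathcal F_{\rm st}:\gamma(z)=J(K_I(z))\}.
$$

## III. Scalar gains and a quadratic identity on the lift

We first express the cost through smooth functions. Let $\Theta$ be the set of triples $\theta=(\omega,w,v)$, where $\omega$ lies on the circle $\mathbb R\cup\{\infty\}$ and $w,v$ are complex unit vectors of the dimensions of the disturbance and the performance output. This set is compact. With $T(j\infty;K)=D_{\rm cl}$, define

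$$
f_\theta(K)=\operatorname{Re}\,v^{\mathsf H}T(j\omega;K)w,
\qquad\text{so that}\qquad
J(K)=\max_{\theta\in\Theta}f_\theta(K).
$$

Call $\theta$ *active at $K$* if $f_\theta(K)=J(K)$. We write $R(\omega,K)=(j\omega I-A_{\rm cl}(K))^{-1}$ and $R(\infty,K)=0$.

**Lemma 2** (Active gradients). *The cost $J$ is locally Lipschitz on $\mathcal C$. Every $G\in\partial J(K)$ is a convex combination of gradients $\nabla f_\theta(K)$ with $\theta$ active at $K$.*

*Proof.* The resolvent $R$ is jointly continuous in $(\omega,K)$. At $\omega=\infty$ this follows from the bound $\|R\|_{\rm op}\le(|\omega|-\|A_{\rm cl}\|_{\rm op})^{-1}$ for large $|\omega|$. Its derivative in $K$, namely $V\mapsto R\,DA_{\rm cl}[V]\,R$, is therefore jointly continuous as well. Hence $f_\theta(K)$ and $\nabla f_\theta(K)$ are continuous on $\Theta\times\mathcal C$. The gradients are thus uniformly bounded on each closed ball in $\mathcal C$, so $J$ is locally Lipschitz.

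Suppose $K_k\to K$ and $\nabla J(K_k)\to G$, and choose $\theta_k$ active at $K_k$. The nonnegative function $J-f_{\theta_k}$ vanishes at $K_k$, so $\nabla J(K_k)=\nabla f_{\theta_k}(K_k)$. Pass to a subsequence with $\theta_k\to\theta$. By continuity, $\theta$ is active at $K$ and $G=\nabla f_\theta(K)$. Taking convex hulls finishes the proof. ∎

The next identity is our only link between the cost and the lift. It holds whether or not $z$ is feasible.

**Lemma 3** (Gain identity). *For each $\theta\in\Theta$ there is a smooth complex vector-valued function $\eta_\theta$ on $\mathcal U$ such that*

$$
f_\theta(K_I(z))-\gamma(z)=\tfrac12\,\eta_\theta(z)^{\mathsf H}\mathcal M(z)\,\eta_\theta(z),
\qquad z\in\mathcal U.
\tag{3}
$$

*Proof.* Let $\theta=(\omega,w,v)$ and $K=K_I(z)$. Let $(x,\xi)=R(\omega,K)B_{\rm cl}(K)w$ be the steady-state response to $w$. Define $q=(a,b)$ by

$$
\xi=(I-YX)a,\qquad x=Xa+b,
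\tag{4}
$$

and put $\eta_\theta(z)=(q,w,v)$. This vector is smooth in $z\in\mathcal U$. Since $w$ and $v$ are unit vectors,

$$
\tfrac12\eta_\theta^{\mathsf H}\mathcal M\eta_\theta
=\operatorname{Re}\,q^{\mathsf H}(\mathbf Aq+\mathbf Bw)
+\operatorname{Re}\,v^{\mathsf H}(\mathbf Cq+\mathbf Dw)-\gamma .
\tag{5}
$$

We show that the first term on the right is zero and the second is $f_\theta(K)$. For $\omega=\infty$ this holds because $q=0$ and, by (2), $D_K=L$.

For finite $\omega$, let $y=C_2x+D_{21}w$ and $u=C_K\xi+D_Ky$. The equations (1) read

$$
j\omega x=Ax+B_1w+B_2u,\qquad
K\begin{bmatrix}y\\\xi\end{bmatrix}=\begin{bmatrix}u\\j\omega\xi\end{bmatrix},\qquad
T(j\omega;K)w=C_1x+D_{11}w+D_{12}u.
$$

Put $r=C_2b+D_{21}w$. By (4), the matrix to the right of $K_I(z)$ in (2) sends $(r,a)$ to $(y,\xi)$. Applying both sides of (2) to $(r,a)$ therefore gives

$$
Lr+Fa=u,\qquad Hr+Ma=j\omega\xi+Y(AXa+B_2u).
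$$

Substituting these relations and (4), we obtain

$$
\mathbf Aq+\mathbf Bw
=\begin{bmatrix}Ax+B_1w+B_2(Lr+Fa)\\ Hr+Ma+Y(Ab+B_1w)\end{bmatrix}
=j\omega\begin{bmatrix}x\\ \xi+Yx\end{bmatrix}
=j\omega\,\mathbf Eq,
$$

$$
\mathbf Cq+\mathbf Dw=C_1x+D_{11}w+D_{12}(Lr+Fa)=T(j\omega;K)w.
$$

Since $\mathbf E$ is real symmetric, $j\omega\,q^{\mathsf H}\mathbf Eq$ has zero real part. Thus (5) becomes (3). ∎

## IV. The first-order error bound on the exact slice

We can now prove [9, Theorem 10], which is (7) below.

**Theorem 4** (Suboptimality Gap). *Let $z\in\mathcal E_I$ and $K=K_I(z)$. Let $z^\star$ be any lifted point with $\mathcal M(z^\star)\preceq0$, and set $V=DK_I(z)[z^\star-z]$. Then*

$$
J(K)-\gamma(z^\star)\le-\langle G,V\rangle
\qquad\text{for every }G\in\partial J(K).
\tag{6}
$$

*In particular, if $z^\star\in\mathcal E_I$ and $K^\star=K_I(z^\star)$, then*

$$
\begin{aligned}
J(K)-J(K^\star)
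&\le\operatorname{dist}\bigl(0,\partial J(K)\bigr)\,\bigl\|DK_I(z)[z^\star-z]\bigr\|\\
&\le\|DK_I(z)\|_{\rm op}\,\|z^\star-z\|\,\operatorname{dist}\bigl(0,\partial J(K)\bigr).
\end{aligned}
\tag{7}
$$

*Proof.* Inequality (6) is affine in $G$. By Lemma 2, it suffices to treat $G=\nabla f_\theta(K)$ with $\theta$ active at $K$. Put $\eta=\eta_\theta(z)$. Since $f_\theta(K)=J(K)=\gamma(z)$, identity (3) gives $\eta^{\mathsf H}\mathcal M(z)\eta=0$. As $\mathcal M(z)\preceq0$, this forces

$$
\mathcal M(z)\eta=0.
$$

Differentiate (3) at the point $z$ of the open set $\mathcal U$, in the direction $z^\star-z$. Write $\dot\eta$ for the derivative of $\eta_\theta$. Because $\gamma$ and $\mathcal M$ are affine,

$$
\begin{aligned}
\langle G,V\rangle+\gamma(z)-\gamma(z^\star)
&=\operatorname{Re}\,\dot\eta^{\mathsf H}\mathcal M(z)\eta
+\tfrac12\eta^{\mathsf H}\bigl(\mathcal M(z^\star)-\mathcal M(z)\bigr)\eta\\
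&=\tfrac12\eta^{\mathsf H}\mathcal M(z^\star)\eta\;\le\;0 .
\end{aligned}
\tag{8}
$$

This proves (6). For (7), use $\gamma(z^\star)=J(K^\star)$ and $-\langle G,V\rangle\le\|G\|\,\|V\|$, and take the infimum over $G\in\partial J(K)$. ∎

The uniform bound on compact slices [9, Corollary 11] follows, and the slice need not be convex.

**Corollary 5.** *Let $\mathcal Z\subset\mathcal F_{\rm st}$ be compact with $\mathcal E_I\cap\mathcal Z\ne\varnothing$. Put*

$$
J^{\rm ex}_{\mathcal Z}=\inf_{z\in\mathcal E_I\cap\mathcal Z}J(K_I(z)),
\qquad
C_{\mathcal Z}=\operatorname{diam}(\mathcal Z)\,\max_{z\in\mathcal Z}\|DK_I(z)\|_{\rm op}.
$$

*Then every $z\in\mathcal E_I\cap\mathcal Z$ satisfies*

$$
J(K_I(z))-J^{\rm ex}_{\mathcal Z}\le C_{\mathcal Z}\operatorname{dist}\bigl(0,\partial J(K_I(z))\bigr).
$$

*Proof.* The constant is finite because $DK_I$ is continuous on $\mathcal U$. Take the supremum in (7) over $z^\star\in\mathcal E_I\cap\mathcal Z$. ∎

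**Remark 6** (Exact gap formula). The equalities in (8) hold for every lifted point $z^\star$. Write $G\in\partial J(K)$ as a convex combination $\sum_i\lambda_i\nabla f_{\theta_i}(K)$ of active gradients, and put

$$
W=\tfrac12\sum_i\lambda_i\operatorname{Re}\bigl(\eta_{\theta_i}(z)\,\eta_{\theta_i}(z)^{\mathsf H}\bigr).
$$

Then $W\succeq0$ and $\mathcal M(z)W=0$. Averaging the equalities in (8) gives

$$
J(K)-\gamma(z^\star)=-\bigl\langle G,\,DK_I(z)[z^\star-z]\bigr\rangle+\operatorname{tr}\bigl(W\mathcal M(z^\star)\bigr)
\qquad\text{for all }z^\star .
$$

Each subgradient in policy space thus supplies a multiplier $W$ for the constraint $\mathcal M\preceq0$. Theorem 4 is weak duality for this multiplier, with an error term that is linear in $G$.

## V. Conclusion

The suboptimality bound of Soleymani and Jaillet follows from one identity between a scalar closed-loop gain and the lifted constraint matrix. At an exact point, a worst-case response lies in the kernel of that matrix, so its variation drops out when the identity is differentiated. Feasibility of the comparison point then fixes the sign of the remaining term.
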